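# Optimal numbers of distance and signed constraints for collision-free formations and their implications for formation shape control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many constraints are needed if one constraint set, fixed in advance, must specify every collision-free formation of $n$ agents up to a translation and a rotation. The signed constraints are the sines and normalized volumes of Kwon, Sun, Anderson and Ahn. In the plane the answer is exactly $3n-5$, the number used by their signed Henneberg construction. The lower bound holds even when arbitrary continuous isometry-invariant functions are allowed in addition to distances. In space, the answer for distances and signed volumes is $\frac34n^2+O(n)$. Both results concern all collision-free formations, including those with collinear agents. For targets in general position the signed Henneberg construction is not optimal: $\frac{13}{5}n+O(1)$ constraints suffice in the plane and $\frac{25}{7}n+O(1)$ in space. As an application, $3n-5$ is also the least number of such constraints for which the planar gradient controller has a uniform radius of attraction over every compact set of collision-free targets.

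## I. Introduction

A formation shape is usually specified by scalar constraints among the agents, and the number of constraints needed depends on how much uniqueness is required. In the plane, $2n-3$ distances can fix a shape locally. For generic positions, $2n-2$ distances can fix it globally up to a reflection [2], [3]. Signed areas have been used to remove reflections [4], [5]. Other approaches use projection variables [6] or full circle-valued angles [7], [8].

Kwon, Sun, Anderson and Ahn [1] combine distances with normalized signed constraints, namely sines in $\mathbb R^2$ and normalized volumes in $\mathbb R^3$. They observe that a sine creates an ambiguity of its own, since $\sin\theta=\sin(\pi-\theta)$. Their remedy is the *signed Henneberg construction*, which uses $3n-5$ constraints in $\mathbb R^2$ and $4n-9$ in $\mathbb R^3$. In the plane, one such constraint set works for every target with distinct positions, so a team can change its shape by changing only the desired values. The price is $n-2$ constraints beyond the number of degrees of freedom. Whether this price can be lowered is not addressed in [1], and we know of no earlier lower bound that improves the dimension count by a term linear in $n$.

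The closest work on non-generic positions concerns distances alone. Garamvölgyi [9] and Benjamini and Tzalik [10] study graphs that determine every configuration of distinct points on a line. If non-adjacent vertices may coincide, stable cuts show that $2n-3$ edges are necessary [11], [12]. For distinct points this argument fails, and about $5n/3$ edges suffice [10]. Thus, counting what is needed near a collinear formation does not give $3n-5$. Topological lower bounds on numbers of measurements are known in quantum tomography [13], where they come from non-embedding theorems. These do not apply directly here, because the space of collision-free planar shapes embeds in $\mathbb R^{2n-3}$ (Remark III.1).

Our main results are as follows.

1. A set of sines and continuous unsigned constraints that determines all collision-free planar formations has at least $3n-5$ members. The signed Henneberg construction is therefore optimal (Theorem III.1). The idea is that such a set must contain $n-2$ sines whose angles can all be made right angles at once. Near that formation these sines are even functions of suitable coordinates, and the Borsuk–Ulam theorem applies to the other constraints.
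2. Determining all collision-free formations in $\mathbb R^3$ requires at least $n(n-3)/4$ signed volumes, whatever unsigned constraints accompany them. This is sharp up to $O(n)$. With distances as the unsigned constraints, the optimal total is $\frac34n^2+O(n)$ (Theorem IV.1).
3. For targets in general position, a linear number of constraints can be saved over the signed Henneberg construction in both dimensions (Theorem V.1). We do not claim that these smaller counts are optimal.

Section II fixes the setting. Sections III and IV treat $\mathbb R^2$ and $\mathbb R^3$, and Section V treats general position. Section VI gives the application to control, and Section VII concludes the paper.

## II. Preliminaries and motivation

### A. Formations and constraints

Let $d\in\{2,3\}$ and $n\ge d+1$. A realization $p=(p_1,\dots,p_n)$ in $\mathbb R^d$ is *collision-free* if its points are distinct. The set of these realizations is denoted by $\mathcal X_d$. A realization is in *general position* if every $d+1$ of its points are affinely independent. We write $p\cong q$ if $q$ is obtained from $p$ by a translation and a rotation. Reflections are not allowed.

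Let $z_{ji}=p_j-p_i$. The *signed constraints* of [1] are

$$
\bar S_{ijk}=\frac{\det[z_{ji}\ \ z_{ki}]}{\|z_{ji}\|\,\|z_{ki}\|}\quad (d=2),\qquad
\bar V_{ijkl}=\frac{\det[z_{ji}\ \ z_{ki}\ \ z_{li}]}{\|z_{ji}\|\,\|z_{ki}\|\,\|z_{li}\|}\quad (d=3),
$$

where the indices are distinct. We allow them on any triple or quadruple, whether or not the lengths in the denominator are constrained.

An *unsigned constraint* is any continuous function $\mathcal X_d\to\mathbb R$ that is invariant under all isometries, including reflections. Distances, cosines of angles and ratios of distances are examples. An unsigned constraint may involve any number of agents.

A *constraint set* is a list of $m$ signed and unsigned constraints. Their values form the rigidity function $F:\mathcal X_d\to\mathbb R^m$. If $F$ is $C^1$, its Jacobian $R(p)$ is the rigidity matrix. The set is *infinitesimally rigid* at $p$ if the null space of $R(p)$ consists of infinitesimal translations and rotations. For distances and signed constraints, this is the IRDS property of [1].

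**Definition II.1.** A constraint set *determines* $\mathcal Y\subseteq\mathcal X_d$ if $F(q)=F(p)$, with $p\in\mathcal Y$ and $q\in\mathcal X_d$, implies $q\cong p$. It is *complete* if it determines $\mathcal X_d$.

### B. Signed Henneberg construction and problem statement

The construction of [1] starts from $d$ agents and their mutual distances. Each further agent receives $d$ distance constraints to an existing edge ($d=2$) or triangle ($d=3$), and one signed constraint on the new simplex. The total is

$$
\binom d2+(d+1)(n-d), \tag{1}
$$

which equals $3n-5$ for $d=2$ and $4n-9$ for $d=3$.

**Problem II.1.** Find the least size of a complete constraint set.

We use the following classical result.

**Theorem II.1 (Borsuk–Ulam; see [14]).** If $f:S^k\to\mathbb R^l$ is continuous and $l\le k$, then $f(\xi)=f(-\xi)$ for some $\xi\in S^k$.

## III. Complete constraint sets in $\mathbb R^2$

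### A. Collinear triples and simultaneous right angles

We identify $\mathbb R^2$ with $\mathbb C$ and denote the imaginary unit by $\mathrm i$. For an ordered triple $s=(i,j,k)$, let

$$
\zeta_s(p)=\frac{p_k-p_i}{p_j-p_i},\qquad\text{so that}\qquad \bar S_s=\frac{\operatorname{Im}\zeta_s}{|\zeta_s|}. \tag{2}
$$

Let $\mathcal T$ be a list of such triples on $N\ge3$ agents. For $c\in\mathbb C^{\mathcal T}$, consider the equations

$$
(u_k-u_i)-c_s(u_j-u_i)=0,\qquad s=(i,j,k)\in\mathcal T. \tag{3}
$$

Equations of this form are familiar from complex-Laplacian formation control [15]. Let $A(c)$ be the $|\mathcal T|\times(N-2)$ matrix of the coefficients of $u_3,\dots,u_N$ in (3).

Fix the collinear realization $x=(0,1,\dots,N-1)$, and put $c^x_s=\zeta_s(x)\in\mathbb R$. We call $\mathcal T$ *spanning* if $\operatorname{rank}A(c^x)=N-2$. A spanning list has at least $N-2$ members.

The first lemma is a standard lifting argument from scene analysis [16].

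**Lemma III.1.** If $\mathcal T$ is not spanning, there is a nonzero $y\in\mathbb R^N$ with $y_1=y_2=0$ such that, for every real $\varepsilon\neq0$, the realization $x+\mathrm i\varepsilon y$ is collision-free, is not collinear, and has every triple of $\mathcal T$ collinear.

*Proof.* Take a nonzero real null vector $(y_3,\dots,y_N)$ of the real matrix $A(c^x)$, and set $y_1=y_2=0$. Both $x$ and $y$ satisfy (3) with $c=c^x$, and hence so does $u=x+\mathrm i\varepsilon y$. The points of $u$ have distinct real parts. Every $\zeta_s(u)=c_s^x$ is real, so every triple of $\mathcal T$ is collinear. Finally, $u_1=0$ and $u_2=1$, while some $u_k$ is not real. ∎

The second lemma shows that, in the opposite case, $N-2$ of the angles can be made right angles without a collision.

**Lemma III.2.** Suppose that $\mathcal T$ is spanning and $|\mathcal T|=N-2$. Then there are a point $c^\circ\in\mathbb C^{\mathcal T}$ with nonzero purely imaginary entries, a neighborhood $U$ of $c^\circ$, and a continuous map $c\mapsto u(c)$ from $U$ to the collision-free realizations, such that

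$$
u_1(c)=0,\qquad u_2(c)=1,\qquad \zeta_s(u(c))=c_s\quad(s\in\mathcal T).
$$

*Proof.* Set $u_1=0$ and $u_2=1$ in (3). This gives a square linear system whose determinant $\Delta(c)=\det A(c)$ is a polynomial in $c$. Where $\Delta(c)\ne0$, let $u(c)$ be its unique solution. By Cramer's rule, each $\Delta(c)u_a(c)$ is a polynomial. Hence

$$
P(c)=\Delta(c)\prod_{a<b}\Big(\Delta(c)\big(u_a(c)-u_b(c)\big)\Big)
$$

is a polynomial as well. Since $\Delta(c^x)\neq0$ and $u(c^x)=x$, we have $P(c^x)\ne0$.

A nonzero complex polynomial cannot vanish on all of $(\mathrm i\mathbb R)^{N-2}$. Choose a purely imaginary $c^\circ$ with $P(c^\circ)\ne0$, and let $U=\{c:P(c)\ne0\}$. For $c\in U$ the points $u_a(c)$ are distinct, so (3) says that $\zeta_s(u(c))=c_s$. In particular, $c_s^\circ\neq0$. ∎

### B. Optimality of the signed Henneberg construction

The upper bound is essentially the uniqueness result of [1]. We include the proof because collinear triples must be covered.

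**Proposition III.1.** Every planar signed Henneberg set is complete, and it is infinitesimally rigid at every $p\in\mathcal X_2$.

*Proof.* Let $F(q)=F(p)$. After a rigid motion, $q$ and $p$ agree on the first edge. Suppose that agent $k$ is attached to $i$ and $j$, where $q_i=p_i$ and $q_j=p_j$. The two distances force $q_k$ to be $p_k$ or its mirror image in the line through $p_i$ and $p_j$. If these points differ, their sines are nonzero and opposite. Thus $q_k=p_k$, and $q=p$ by induction.

Now let $R(p)v=0$. After subtracting a trivial motion, $v$ vanishes on the first edge. If $v_i=v_j=0$, then $v_k$ is orthogonal to $z_{ki}$ and $z_{kj}$. This gives $v_k=0$ unless the triple is collinear. The sine equals $\det[z_{ji}\ \ z_{ki}]$ times a smooth nonzero factor, so in the collinear case its derivative gives $\det[z_{ji}\ \ v_k]=0$. Then $v_k$ is both parallel and orthogonal to the line, and again $v_k=0$. ∎

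We now state the main result. It shows that a smaller set fails even locally.

**Theorem III.1.** Let $n\ge3$. For any planar set of $m\le3n-6$ signed and unsigned constraints, there is a $p^\circ\in\mathcal X_2$ with the following properties.

1. Every neighborhood of $p^\circ$ contains non-collinear realizations $p,q\in\mathcal X_2$ with $F(p)=F(q)$ and $p\not\cong q$.
2. If $F$ is $C^1$, then the set is not infinitesimally rigid at $p^\circ$.

Consequently, the least size of a complete constraint set in $\mathbb R^2$ is exactly $3n-5$.

*Proof.* Let $\mathcal T$ be the list of triples that carry signed constraints, and take $N=n$.

*Case 1: $\mathcal T$ is not spanning.* Let $p^\circ=x$, and take $y$ from Lemma III.1. The realizations $x\pm\mathrm i\varepsilon y$ are mirror images, so their unsigned constraints agree. All their signed constraints are zero. They are not related by a rigid motion when $\varepsilon\ne0$, because a rigid motion fixing $0$ and $1$ is the identity. This proves the first property.

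The function $\varepsilon\mapsto F(x+\mathrm i\varepsilon y)$ is even, so the motion $\mathrm iy$ lies in the null space of $R(x)$. It is nonzero and vanishes at two distinct points, so it is not trivial. This proves the second property.

*Case 2: $\mathcal T$ is spanning.* Choose a spanning sublist $\mathcal B$ of $n-2$ triples and apply Lemma III.2 to it. Put $p^\circ=u(c^\circ)$. For $(t,w)$ near the origin of $\mathbb R\times\mathbb C^{\mathcal B}=\mathbb R^{2n-3}$, define

$$
\Phi(t,w)=e^{t}\,u\big((c_s^\circ e^{w_s})_{s\in\mathcal B}\big)\in\mathcal X_2 .
$$

The first two points of $\Phi(t,w)$ are at distance $e^t$, and $\zeta_s(\Phi(t,w))=c_s^\circ e^{w_s}$ for $s\in\mathcal B$. Since $c_s^\circ$ is purely imaginary, (2) gives

$$
\bar S_s(\Phi(t,w))=\operatorname{sgn}(\operatorname{Im}c^\circ_s)\cos(\operatorname{Im}w_s),\qquad s\in\mathcal B. \tag{4}
$$

These $n-2$ functions are unchanged by $(t,w)\mapsto(-t,-w)$.

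There are $m-(n-2)\le2n-4$ other constraints. Compose them with $\Phi$ and restrict them to the sphere of a small radius $\rho<\pi/2$ in $\mathbb R^{2n-3}$. This sphere has dimension $2n-4$. By Theorem II.1, it contains a point $(t,w)$ such that these constraints agree at

$$
p=\Phi(t,w)\qquad\text{and}\qquad q=\Phi(-t,-w).
$$

Together with (4), this gives $F(p)=F(q)$.

Rigid motions preserve distances and all the $\zeta_s$. Thus $p\cong q$ would imply $t=0$ and $e^{2w_s}=1$ for all $s\in\mathcal B$. Since $|w_s|<\pi$, this would force $(t,w)=0$, which is not on the sphere. The sines in (4) are nonzero, so $p$ and $q$ are not collinear. Both tend to $p^\circ$ as $\rho\to0$, which proves the first property.

At $p^\circ$, each sine in $\mathcal B$ attains an extreme value $\pm1$, so its row of $R(p^\circ)$ is zero. Hence $\operatorname{rank}R(p^\circ)\le m-(n-2)<2n-3$, which proves the second property.

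The last assertion now follows from Proposition III.1. ∎

*Example.* Join each of the agents $3,\dots,n$ to agents 1 and 2 by distances, and impose $\bar S_{k12}$ for $k\ge3$. This set has $3n-6$ constraints. For $n\ge5$ it distinguishes all collinear formations from one another [10, Lemma 5]. Nevertheless, for distinct $\varphi_k\in(0,\pi)$, the realizations

$$
p=(-3,\,3,\,4e^{\mathrm i\varphi_3},\dots,4e^{\mathrm i\varphi_n}),\qquad
q=(-4,\,4,\,3e^{\mathrm i\varphi_3},\dots,3e^{\mathrm i\varphi_n})
$$

have the same constraint values. In both, the constrained squared distances are $25\pm24\cos\varphi_k$ and the determinants are $24\sin\varphi_k$.

### C. Discussion on the type of constraints

**Remark III.1.** The extra $n-2$ constraints are caused by the sine. The $2n-3$ functions $|p_2-p_1|$, $\operatorname{Re}\zeta_{(1,2,k)}$ and $\operatorname{Im}\zeta_{(1,2,k)}$, $k\ge3$, determine every collision-free shape. Only the last $n-2$ of them are not unsigned. Variables of a similar kind are used in [6]. Likewise, $n-1$ distances and $n-2$ circle-valued angles suffice [8]. Theorem III.1 shows that no choice of unsigned constraints gives any such saving when the signed constraints are sines.

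The theorem also covers the signed areas of [4], [5] whenever two sides of each signed triangle are distance constraints. Dividing the area by these two lengths does not change which realizations have equal values.

**Remark III.2.** Suppose that shapes are considered up to scaling as well, and that the unsigned constraints are scale invariant. Omitting $t$ in the proof gives the lower bound $3n-6$. It is attained by deleting the first distance of a signed Henneberg set and dividing the other distances by it.

If only cosines and sines of three-agent angles are allowed, then determining all non-collinear collision-free shapes requires at least $n(n-1)/3$ constraints. To see this, place agent $a$ at $\mathrm i$ and the others at distinct real points. Different choices of these $n-1$ real numbers give different shapes, and the constraints not involving $a$ are locally constant in them. By Theorem II.1, at least $n-1$ constraints must involve $a$. Summing over $a$ gives the bound.

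## IV. Complete constraint sets in $\mathbb R^3$

The spatial signed Henneberg construction needs its base triangles to be non-collinear. We show that removing this requirement has a quadratic cost, and we find the leading constant.

### A. Necessary signed volume and distance constraints

**Lemma IV.1.** In a complete constraint set in $\mathbb R^3$, every agent belongs to at least $n-3$ signed volume constraints.

*Proof.* Fix an agent $a$. Delete $a$ from each signed quadruple containing it, and order the remaining triple arbitrarily. This gives a list $\mathcal T$ on the other $N=n-1$ agents.

Suppose that $|\mathcal T|<n-3$. Then $\mathcal T$ is not spanning. By Lemma III.1, these agents can be placed at distinct points of a plane, not all on one line, with every triple of $\mathcal T$ collinear. Place $a$ off this plane.

Every signed quadruple is now coplanar, whether or not it contains $a$. Hence the realization and its mirror image have the same constraint values. The realization affinely spans $\mathbb R^3$, so no rigid motion maps it to its mirror image. This contradicts completeness. ∎

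The next lemma uses a well-known example; see [10].

**Lemma IV.2.** A complete set of distance and signed volume constraints in $\mathbb R^3$ contains all $\binom n2$ distances.

*Proof.* Suppose that the distance between $a$ and $b$ is missing. Place the other agents at distinct points of the first coordinate axis, and place $a$ at $(0,1,0)$. Place $b$ either at $(0,2,0)$ or at $(0,-2,0)$. In the two realizations all volumes vanish and all constrained distances agree, but the distances between $a$ and $b$ differ. ∎

### B. A matching construction

All distances together determine a realization up to an isometry. It remains to choose few quadruples so that, in every non-planar realization, at least one of them has nonzero volume. Taking all quadruples through two fixed agents uses about $n^2/2$. We halve this number by making almost every quadruple serve two pairs of agents.

Let $n\ge15$, $N=n-2$ and $K=\lfloor(N+4)/8\rfloor$. Label two agents $a,b$, and label the others by $\mathbb Z_N$. Let $\mathcal Q$ consist of the following quadruples, for all $i\in\mathbb Z_N$ and $1\le k\le K$:

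$$
\{a,b,i,i+\delta\},\qquad \delta\in\{1,3,4\}, \tag{5}
$$

$$
\{i,\ i+1,\ i+4k,\ i+4k+1\},\qquad \{i,\ i+3,\ i+4k+1,\ i+4k+4\}. \tag{6}
$$

Each has four distinct members, since $4K+4\le N/2+6<N$. Moreover,

$$
|\mathcal Q|\le(3+2K)N\le\frac{N(N+16)}{4}<\frac{n^2}{4}+3n. \tag{7}
$$

The proof below repeatedly adds both diagonals of a 4-cycle, a rule that also occurs in square percolation [17].

**Lemma IV.3.** If $p\in\mathcal X_3$ and every quadruple of $\mathcal Q$ is coplanar, then all points of $p$ are coplanar.

*Proof.* Let $L$ be the line through $p_a$ and $p_b$. Call a pair of agents *flat* if their positions lie in a common plane with $L$. We first prove the following rule.

> If four distinct agents $u,w,v,z$ are coplanar and the pairs $uw$, $wv$, $vz$, $zu$ are flat, then $uv$ and $wz$ are flat.

By symmetry it suffices to consider $uv$. If $p_w\notin L$, the plane spanned by $L$ and $p_w$ contains both $p_u$ and $p_v$. The same argument applies if $p_z\notin L$. Otherwise $p_w$ and $p_z$ are distinct points of $L$, so a plane containing the four agents also contains $L$. This proves the rule.

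Call an integer $\delta$ *good* if the pair $\{i,i+\delta\}$ is flat for all $i\in\mathbb Z_N$. By (5), the integers $1$, $3$ and $4$ are good.

Each quadruple in (6) has the form $\{i,i+\alpha,i+\beta,i+\alpha+\beta\}$. Apply the rule to the cycle $i,\ i+\alpha,\ i+\alpha+\beta,\ i+\beta$, for every $i$. If $\alpha$ and $\beta$ are good, it follows that $\beta+\alpha$ and $\beta-\alpha$ are good.

Now suppose that $4k$ is good, where $k\le K$.

- The first family in (6) has $(\alpha,\beta)=(1,4k)$. It shows that $4k-1$ and $4k+1$ are good.
- The second family has $(\alpha,\beta)=(3,4k+1)$. It then shows that $4k-2$ and $4k+4$ are good.

By induction, all of $1,\dots,4K+1$ are good. Since $4K+1\ge(N-1)/2$, we have $4K+1\ge\lfloor N/2\rfloor$. Thus every pair in $\mathbb Z_N$ is flat. If some point lies off $L$, the plane spanned by it and $L$ contains all the points. Otherwise all the points lie on $L$. ∎

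**Theorem IV.1.** Every complete constraint set in $\mathbb R^3$ contains at least $n(n-3)/4$ signed volumes. For $n\ge15$, there is a complete set consisting of distances and fewer than $n^2/4+3n$ signed volumes. For such $n$, the least size $m^*$ of a complete set of distance and signed volume constraints satisfies

$$
\frac{3n^2-5n}{4}\le m^*\le\frac{3n^2+10n}{4}.
$$

*Proof.* Summing Lemma IV.1 over all agents counts each signed volume four times, which gives the first assertion. Adding the $\binom n2$ distances of Lemma IV.2 gives the lower bound on $m^*$.

For the upper bounds, take all distances and one signed volume on each quadruple of $\mathcal Q$. If $F(q)=F(p)$, then $q$ is the image of $p$ under an isometry. If $p$ is planar, this isometry can be chosen to preserve orientation. Otherwise, Lemma IV.3 gives a nonzero signed volume, whose sign forces the isometry to preserve orientation. The set is therefore complete, and (7) gives the counts. ∎

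### C. Discussion on the number of collinear agents

The passage from linear to quadratic size is gradual.

**Proposition IV.1.** Let $2\le\ell\le n-2$. The least number of distance and signed volume constraints that determine all $p\in\mathcal X_3$ with at most $\ell$ agents on any line lies between $(\ell+1)n/2$ and $2\ell n$.

*Proof.* Suppose that an agent $v$ has at most $\ell$ distance constraints. Place $\ell$ other agents, including all its distance neighbors, on a line. Place $v$ and the remaining agents generically in a plane through this line. Reflecting $p_v$ across the line within the plane preserves all constraints, but changes its distance to a remaining agent. Thus every agent needs at least $\ell+1$ distances, which gives the lower bound.

For the upper bound, impose all distances incident with the agents $1,\dots,\ell+1$. Add a signed volume on $\{1,2,w,v\}$ for each $3\le w\le\ell+1$ and each other agent $v$. This uses at most $(\ell+1)n+(\ell-1)n$ constraints. For some such $w$, the points $p_1,p_2,p_w$ are not collinear. Every other agent is then located by its three distances and its signed volume relative to this triangle. ∎

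## V. Improved constructions for formations in general position

We now restrict the targets to general position, and show that the count (1) can be lowered. The construction adapts to higher dimensions the "three common neighbours" argument of Benjamini and Tzalik on the line [10, Lemmas 5 and 15].

Call $d$ of the agents *anchors*. Arrange the other $n-d$ agents in a rooted tree, filled in breadth-first order with at most $2d+1$ children per vertex. A vertex is *full* if it has exactly $2d+1$ children. The number of full vertices is

$$
f=\left\lfloor\frac{n-d-1}{2d+1}\right\rfloor .
$$

Impose the following constraints:

- all distances among the anchors;
- the distance along each tree edge;
- the $d$ distances to the anchors from each tree vertex that is not full;
- one signed constraint on the anchors and a leaf.

Their number is

$$
\binom d2+(n-d-1)+d(n-d-f)+1,
$$

which is smaller than (1) by $df$.

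**Theorem V.1.** This constraint set determines all realizations in general position and is infinitesimally rigid at each of them. Its size is

$$
3n-5-2\left\lfloor\frac{n-3}{5}\right\rfloor\ \text{ in }\mathbb R^2,\qquad
4n-9-3\left\lfloor\frac{n-4}{7}\right\rfloor\ \text{ in }\mathbb R^3 .
$$

*Proof.* Let $p$ be in general position and let $F(q)=F(p)$. We do not assume that $q$ is in general position. Let $H$ be the hyperplane spanned by the anchors of $p$, and let $\sigma$ be the reflection in $H$. After a rigid motion, $q$ agrees with $p$ on the anchors.

We claim that every tree vertex $v$ satisfies $q_v=\tau_vp_v$ for some $\tau_v\in\{\mathrm{id},\sigma\}$. For a vertex that is not full, this follows from its distances to the anchors.

Proceeding upward from the leaves, let $c$ be a full vertex whose children satisfy the claim. Suppose that $q_c\notin\{p_c,\sigma p_c\}$. For each child $v$,

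$$
\|p_v-p_c\|=\|q_v-q_c\|=\|p_v-\tau_vq_c\|.
$$

Hence $p_v$ lies on the bisecting hyperplane of the distinct points $p_c$ and $q_c$, or on that of the distinct points $p_c$ and $\sigma q_c$. Each hyperplane contains at most $d$ points of $p$, but $c$ has $2d+1$ children. This contradiction proves the claim.

No tree vertex of $p$ lies in $H$. If $\tau_u\ne\tau_v$ for a tree edge $uv$, then $\|p_u-p_v\|=\|p_u-\sigma p_v\|$, which forces $p_u\in H$. Thus all the $\tau_v$ are equal. The signed constraint is nonzero at $p$, so they all equal the identity, and $q=p$.

Finally, consider a null vector of $R(p)$. After subtracting a trivial motion, it vanishes on the anchors. Each tree vertex has distance constraints to at least $d$ anchors or at least $d$ children, in directions that span $\mathbb R^d$. Induction from the leaves shows that all velocities vanish. ∎

## VI. Formation shape control with a fixed constraint set

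For a target $p^*\in\mathcal X_2$ and a constraint set of class $C^2$, the gradient controller of [1] is

$$
\dot p=-R(p)^\top\big(F(p)-F(p^*)\big). \tag{8}
$$

Nonzero gains can be absorbed into $F$ without affecting the results below. It is proved in [1] that each IRDS target has a neighborhood of attraction. If one controller is to serve a family of targets, the size of this neighborhood should be bounded below over the family.

Let $D(p)$ be the Euclidean distance from $p$ to the closed set $\{q:q\cong p^*\}$.

**Theorem VI.1.** Let $n\ge3$ and $d=2$.

1. For a signed Henneberg set and any compact $\mathcal K\subset\mathcal X_2$, there are $\delta,\gamma>0$ with the following property. For every $p^*\in\mathcal K$, every solution of (8) with $D(p(0))<\delta$ satisfies $D(p(t))\le e^{-\gamma t}D(p(0))$ and converges to a realization of the target shape.
2. For any set of at most $3n-6$ signed and unsigned constraints, there is a compact $\mathcal K\subset\mathcal X_2$ with the following property. For every $\delta>0$, some target $p^*\in\mathcal K$ admits a realization $q$ with $0<D(q)<\delta$ and $F(q)=F(p^*)$. This $q$ is an incorrect equilibrium of (8), and of every control law that vanishes when the constraint errors vanish.

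*Proof.* For the second part, let $\mathcal K$ be a small closed ball about the point $p^\circ$ of Theorem III.1. Take $p^*$ and $q$ to be a pair supplied by that theorem sufficiently close to $p^\circ$.

For the first part, we use Proposition III.1, compactness, and invariance under rigid motions. They give $\delta_0,\mu>0$ such that the following hold for every rigid copy $\bar p$ of a point of $\mathcal K$. The ball of radius $\delta_0$ about $\bar p$ lies in $\mathcal X_2$, and the first two derivatives of $F$ are bounded on it, uniformly in $\bar p$. Also, $\|R(\bar p)v\|\ge\mu\|v\|$ for every $v$ orthogonal to the trivial motions at $\bar p$.

Given $p$ with $D(p)<\delta_0$, choose a nearest $\bar p\cong p^*$ and put $v=p-\bar p$. Then $\|v\|=D(p)$, and $v$ is orthogonal to the trivial motions at $\bar p$. Taylor expansion gives

$$
v^\top\dot p=-\|R(\bar p)v\|^2+O(\|v\|^3)\le-\tfrac12\mu^2\|v\|^2
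$$

whenever $\|v\|<\delta$, for some $\delta\le\delta_0$ independent of $p^*$.

Since $D(p(t+h))\le\|p(t+h)-\bar p\|$, with equality at $h=0$, the upper right derivative of $D^2$ is at most $-\mu^2D^2$. This gives the estimate with $\gamma=\mu^2/2$. Moreover, $\|\dot p\|=O(D(p))$ is integrable, so $p(t)$ converges. ∎

## VII. Conclusions

This paper has found the cost of specifying all collision-free formations by one fixed set of distances and normalized signed constraints. In the plane it is exactly $3n-5$. The signed Henneberg construction thus cannot be improved by a single constraint, even with arbitrary continuous unsigned constraints. In space the cost is $\frac34n^2+O(n)$. For targets in general position, the signed Henneberg construction can be improved by a linear number of constraints in both dimensions.

Two questions remain open. The first is the optimal count in general position, for which Theorem V.1 gives only upper bounds. The second is whether $4n-9$ distance and signed volume constraints are necessary for the spatial formations with no three agents collinear.

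## References

[1] S.-H. Kwon, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Hybrid distance-angle rigidity theory with signed constraints and its applications to formation shape control," arXiv:1912.12952, 2019.

[2] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, pp. 65–84, 1992.

[3] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, pp. 1–29, 2005.

[4] B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, "Formation shape control with distance and area constraints," *IFAC J. Syst. Control*, vol. 1, pp. 2–12, 2017.

[5] S.-H. Kwon, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Sign rigidity theory and application to formation specification control," *Automatica*, vol. 141, 110291, 2022.

[6] T. Liu and M. de Queiroz, "An orthogonal basis approach to formation shape control," *Automatica*, vol. 129, 109619, 2021.

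[7] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, 2025.

[8] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[9] D. Garamvölgyi, "Global rigidity of (quasi-)injective frameworks on the line," *Discrete Math.*, vol. 345, 2022.

[10] I. Benjamini and E. Tzalik, "Determining a point configuration from a subset of the pairwise distances," arXiv:2208.13855, version of June 2026.

[11] G. Chen and X. Yu, "A note on fragile graphs," *Discrete Math.*, vol. 249, pp. 41–43, 2002.

[12] K. Clinch, D. Garamvölgyi, J. Haslegrave, T. Huynh, J. Legerský, and A. Nixon, "Stable cuts, NAC-colourings and flexible realisations of graphs," arXiv:2412.16018, 2024.

[13] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, pp. 355–374, 2013.

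[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[15] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, pp. 1765–1777, 2014.

[16] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, pp. 75–95, 1989.

[17] J. Behrstock, V. Falgas-Ravry, and T. Susse, "Square percolation and the threshold for quadratic divergence in random right-angled Coxeter groups," *Random Structures Algorithms*, vol. 60, 2022.
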